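# Distributed SGD with Error-Feedback, Beyond Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phuong and Phong proved that dist-EF-SGD, which compresses messages in both directions, converges in expectation for predetermined learning rates. Their theorem needs bounded gradients, and second moments of both the gradient noise and the compression error. We remove all three requirements and obtain a high-probability guarantee, changing only the learning rate. The noise needs a moment of order $p\in(1,2]$, and the compressor needs to contract in a moment of some order $q>0$. With $M$ workers, the leading term of the iteration count is $O(\varepsilon^{-(3p-2)/(p-1)}/M)$, which matches the known lower bounds without compression. Confidence $1-\beta$ is free as long as $\log(1/\beta)=O(1/\varepsilon)$. Our learning rate depends on the data, and a counter-example shows that no predetermined sequence has this guarantee.

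**Index Terms.** Distributed learning, SGD, error-feedback, heavy tails, high-probability convergence.

## I. Introduction

### A. Background

Compressing the messages between workers and a server makes distributed training cheaper. Error-feedback stores what the compressor discards and adds it to later messages. The algorithm dist-EF-SGD of Zheng et al. [1] does this on both sides.

**Algorithm 1 (dist-EF-SGD [1]).** Start from $x_0\in\mathbb R^d$, with $e_{0,i}=\tilde e_0=0$ and $\eta_{-1}=0$. For $t=0,\dots,T-1$:

1. Worker $i\in\{1,\dots,M\}$ draws a stochastic gradient $g_{t,i}$ at $x_t$.
2. It forms $z_{t,i}=g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$, sends $\Delta_{t,i}=\mathcal C(z_{t,i})$, and stores $e_{t+1,i}=z_{t,i}-\Delta_{t,i}$.
3. The server forms $\tilde z_t=\frac1M\sum_i\Delta_{t,i}+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$, broadcasts $\tilde\Delta_t=\mathcal C(\tilde z_t)$, and stores $\tilde e_{t+1}=\tilde z_t-\tilde\Delta_t$.
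4. Every worker sets $x_{t+1}=x_t-\eta_t\tilde\Delta_t$.

### B. Our contributions

The assumptions are stated in Section II. There, $p$ is the moment order of the noise and $q$ is the moment order in which $\mathcal C$ contracts. Throughout, $F\ge f(x_0)-f^\star$ and $\rho=1-\delta/2$. With its sums regrouped, the main theorem of Phuong and Phong reads as follows.

**Theorem A (Theorem 1 of [2]).** *Let Assumptions 1–3 hold with $p=2$, let $\mathcal C$ be a $(2,\delta)$-compressor, and let $0<\eta_t<\frac3{2L}$ be predetermined. Put $G^2=\sigma^2+\omega^2$, $S'=\sum_{t<T}\eta_t(3-2L\eta_t)$ and $\Pr(o=t)=\eta_t(3-2L\eta_t)/S'$. Then*

$$
\begin{aligned}
S'\,\mathbf E\|\nabla f(x_o)\|^2\le{}&4F+\frac{2L\sigma^2}{M}\sum_{t<T}\eta_t^2\\
&+\frac{8(1-\delta)(2-\delta)G^2L^2}{\delta}\sum_{t<T}\eta_t\sum_{k<t}\Big(1+\frac{2(2-\delta)^2(k+1)}{\delta}\Big)\rho^k\eta_{t-1-k}^2 .
\end{aligned}
$$

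**Limits of Theorem A.** The theorem says nothing when either second moment is infinite. Even when both are finite, Markov's inequality only gives a polynomial dependence on the inverse failure probability.

We overcome both limits with a data-dependent learning rate. Given a radius $r>0$ and a predetermined base sequence $\{\alpha_t\}$, define

$$
n_t=\frac1M\sum_i\|g_{t,i}\|,\qquad w_t=\eta_{t-1}\Big(\|\tilde e_t\|+\frac1M\sum_i\|e_{t,i}\|\Big),
$$

and, with $r/0=\infty$,

$$
\gamma_t=\alpha_t\min\Big\{1,\frac{r^2}{w_t^2}\Big\},\qquad \eta_t=\min\Big\{\gamma_t,\frac r{n_t}\Big\}. \tag{1}
$$

Evaluating (1) takes one exchange of scalars between steps 1 and 2: two from each worker and one from the server.

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold with $p\in(1,2]$, and let $\mathcal C$ be a $(q,\delta)$-compressor with $0<q\le p$. For $\varepsilon>0$, put $r=\varepsilon/(50L)$ and*

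$$
\nu=\frac1M\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}+Q,\qquad
Q=\begin{cases}\dfrac{\sigma}{\varepsilon\,\delta^{1+1/q}}+\dfrac1{\delta^2},&q\ge1,\\[3mm] \dfrac{M^{1/q-1}}{\delta^{2/q}}\Big(1+\dfrac\sigma\varepsilon\Big),&q<1.\end{cases}
$$

*There is $c>0$, depending only on $p$ and $q$, with the following property. Run Algorithm 1 with rule (1) and any base sequence $0<\alpha_t\le c/(L\nu)$. Suppose $\beta\in(0,1)$ and*

$$
S:=\sum_{t<T}\alpha_t\ \ge\ \frac{2500F}{\varepsilon^2}+\frac{512\ln^2(2/\beta)}{L}. \tag{2}
$$

*Then, with probability at least $1-\beta$,*

$$
\mathbf E_o\|\nabla f(x_o)\|\le\varepsilon,
$$

*where $\mathbf E_o$ averages over $o\in\{0,\dots,T-1\}$ with weights proportional to $\gamma_o$. On the same event, $\mathbf E_o\|\nabla f(x_o)\|^2\le\varepsilon^2$ if either*

- *$\max_t\alpha_t\le 1/(17\sqrt{L^3S})$, or*
- *Assumption 3 holds and $\max_t\alpha_t\le r/\omega$.*

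The constant base sequence $\alpha_t=c/(L\nu)$ does not involve $F$, $T$ or $\beta$. It gives

$$
T=O\!\left(\Big(\frac{LF}{\varepsilon^2}+\log^2\frac2\beta\Big)\Big(\frac1M\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}+Q\Big)\right). \tag{3}
$$

Three features of (3) deserve mention.

- As $\varepsilon\to0$, the total number $MT$ of stochastic gradients has order $LF\sigma^{p/(p-1)}\varepsilon^{-(3p-2)/(p-1)}$. This is the order of the lower bounds without compression, proved in [3] for $p=2$ and in [4], [5] for zero-respecting algorithms when $p<2$. In particular, the speedup in $M$ is linear.
- The parameter $\delta$ enters only through the lower-order term $Q$. This remains true when the compression error has infinite mean.
- The confidence level costs only a constant factor when $\log(2/\beta)\le\sqrt{LF}/\varepsilon$.

Claim 1 below shows that, under the assumptions of Theorem 1, every predetermined sequence needs a polynomial dependence on $1/\beta$. When $p<2$, it also needs a larger power of $1/\varepsilon$.

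For predetermined sequences, our error bound still extends Theorem A to all moment orders. Write $a_+=\max\{a,0\}$ and

$$
\Gamma=(2/\delta)^{(q-1)_+},\qquad \mu=M^{(1-q)_+},\qquad \sigma_M^p=\sigma^pM^{1-p}.
$$

**Theorem 2 (Extension of Theorem A).** *Let Assumptions 1–3 hold with $p\in(1,2]$, and let $\mathcal C$ be a $(q,\delta)$-compressor with $0<q\le p$. With $\eta_t$, $S'$ and $o$ as in Theorem A,*

$$
\begin{aligned}
S'\,\mathbf E\|\nabla f(x_o)\|^2\le{}&4F+8(2\omega)^{2-p}L^{p-1}\sigma_M^p\sum_{t<T}\eta_t^p\\
&+4(2\omega)^{2-q}L^qB\sum_{t<T}\eta_t\sum_{k<t}(k+1)\rho^k\eta_{t-1-k}^q,
\end{aligned}
$$

*where $B=26(1-\delta)\Gamma\mu\,\big(\Gamma\omega^q+2(\omega+\sigma)^q\big)$.*

At $p=q=2$ this implies Theorem A up to an absolute constant.

### C. Paper roadmap

Section II contains the assumptions and two lemmas. Section III gives the counter-example for predetermined learning rates. Section IV bounds the stored errors, and Section V proves Theorems 1 and 2.

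### D. Related works

Error-feedback was analyzed through an error-corrected iterate in [6], [7], and without bounded gradients in [8]. We use the same iterate. The two-sided analyses [1], [2], [9], [10] are in expectation and use second moments. Among these methods, NEOLITHIC [10] repeats compression several times per update and is optimal up to logarithms under finite variance. Its lower-order dependence on $\delta$ is better than that of (3). Tight rates for strongly convex problems appear in [11], also under mean-square contraction.

Without compression, clipping attains the optimal exponent under heavy tails [4]. High-probability bounds for clipped methods are given in [12]–[14], where logarithms of $1/\beta$ multiply the leading term. See [15] for a recent treatment of heavy tails and of compression. We know of no earlier high-probability bound with the optimal heavy-tailed leading term and linear speedup for error-feedback with two-sided contractive compression.

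The second part of (1) is a form of clipping. The usual scale $\|\frac1M\sum_ig_{t,i}\|$ is unavailable here, since computing it would need the uncompressed gradients. Lemma 2 shows that the mean of the norms can replace it without losing the speedup. Our descent argument follows the supermartingale and localization method of [13], [14]. Deriving exponential bounds from a drift inequality, as in Corollary 1, is a classical idea [16].

For plain SGD, the lack of logarithmic confidence is shown in [13]. The exponent $2p/(p-1)$ appears in [17] for polynomial schedules under Hölder smoothness. Our counter-example covers all predetermined sequences on $L$-smooth functions. It borrows from Drori and Shamir [18] the device of raising the objective along a fresh noise coordinate at each step.

## II. Preliminaries

Norms are Euclidean. We write $\mathbf E_t$ for expectation given the history before the $g_{t,i}$ are drawn. Thus $\gamma_t$ is fixed under $\mathbf E_t$, while $\eta_t$ need not be. Put

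$$
u_{t,i}=\eta_{t-1}e_{t,i},\qquad v_t=\eta_{t-1}\tilde e_t,\qquad \tilde x_t=x_t-v_t-\frac1M\sum_iu_{t,i}.
$$

Steps 2 and 3 give $\eta_t\Delta_{t,i}=\eta_tg_{t,i}+u_{t,i}-u_{t+1,i}$ and $\eta_t\tilde\Delta_t=\frac1M\sum_i\eta_t\Delta_{t,i}+v_t-v_{t+1}$. Hence, as in [1], every run satisfies

$$
\tilde x_0=x_0,\qquad \tilde x_{t+1}=\tilde x_t-d_t,\qquad d_t:=\frac{\eta_t}M\sum_ig_{t,i},\qquad \|x_t-\tilde x_t\|\le w_t. \tag{4}
$$

### A. Compressor and assumptions

For $q>0$ and $\delta\in(0,1)$, we call $\mathcal C$ a **$(q,\delta)$-compressor** if

$$
\mathbf E_{\mathcal C}\|\mathcal C(x)-x\|^q\le(1-\delta)\|x\|^q\quad\text{for all }x.
$$

The expectation is conditional on everything that precedes the call.

The compressors of [1], [2] are the case $q=2$. By Jensen's inequality, a $(q,\delta)$-compressor is a $(q',q'\delta/q)$-compressor for every $0<q'<q$. So the condition $q\le p$ excludes no compressor.

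The class grows as $q$ decreases. For example, take a $(2,\delta)$-compressor and, with probability $\delta/4$, multiply its error by an independent standard Cauchy variable. The result is a $(\frac12,\frac\delta8)$-compressor whose error, unless it vanishes, has infinite mean.

**Assumption 1.** $f^\star=\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** Given the history, the noises $\xi_{t,i}=g_{t,i}-\nabla f(x_t)$, $1\le i\le M$, are independent, with $\mathbf E_t\xi_{t,i}=0$ and $\mathbf E_t\|\xi_{t,i}\|^p\le\sigma^p$. Their laws may depend on $t$ and $i$.

**Assumption 3** (used only where stated). $\|\nabla f(x)\|\le\omega$ for all $x$.

Independence across workers is also used in [1], [2]. Assumption 1 implies $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$.

### B. Supporting lemmas

**Lemma 1.** *(a) For $0<q\le2$, a fixed vector $x$ and an integrable random vector $X$,*

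$$
\mathbf E\|x+X\|^q\le(1+\delta/2)\|x\|^q+\Gamma\|\mathbf EX\|^q+2\,\mathbf E\|X\|^q .
$$

*(b) (von Bahr–Esseen inequality.) For $1<p\le2$ and independent centered vectors $X_i$, we have $\mathbf E\|\sum_iX_i\|^p\le2\sum_i\mathbf E\|X_i\|^p$.*

*Proof.* For $q\le1$, part (a) follows from the subadditivity of $s\mapsto s^q$.

Let $q>1$ and $J(x)=\|x\|^{q-2}x$, with $J(0)=0$. We first check that $\|J(x)-J(y)\|^2\le4\|x-y\|^{2(q-1)}$. For fixed norms $a$ and $b$, the left side is affine in $\langle x,y\rangle$ and the right side is concave. It therefore suffices to treat collinear vectors. For these, the inequality follows from $|a^{q-1}-b^{q-1}|\le|a-b|^{q-1}$ and $a^{q-1}+b^{q-1}\le2(a+b)^{q-1}$.

Since $qJ$ is the gradient of $\|\cdot\|^q$, integration along a segment gives

$$
\|x+y\|^q\le\|x\|^q+q\langle J(x),y\rangle+2\|y\|^q .
$$

Part (b) follows by induction on the number of summands. For (a), take expectations and use Young's inequality $q\,a^{q-1}b\le\frac\delta2a^q+\Gamma b^q$. ∎

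We now fix the constant in Theorem 1. Put $\kappa=Lr=\varepsilon/50$ and $\bar\alpha=c/(L\nu)$. Choose $c$ so small that

$$
L\bar\alpha\le\min\{1/150,\ \delta\},\qquad r/\bar\alpha\ge64\sigma,\qquad \sigma_M^p\le\kappa\,(r/\bar\alpha)^{p-1}, \tag{5}
$$

$$
(L\bar\alpha)^q\,\Gamma\mu\,\big(29\Gamma+8(1+\sigma/\kappa)^q\big)\le10^{-6}\delta^2. \tag{6}
$$

Such a $c$ depends only on $p$ and $q$. For (5), note that $r/\bar\alpha=\kappa\nu/c$, and that $\nu$ is at least each of $1/\delta$, $\sigma/\varepsilon$ and $(\sigma/\varepsilon)^{p/(p-1)}/M$. For (6), both cases in the definition of $Q$ give

$$
\Gamma^2\mu\,\delta^{-2}\le4Q^q,\qquad \Gamma\mu\,\delta^{-2}(1+\sigma/\varepsilon)^q\le2Q^q.
$$

Define

$$
h_t=\|\nabla f(x_t)\|,\qquad \mathbf m_t=\min\{\gamma_t,r/h_t\}\nabla f(x_t),\qquad m_t=\|\mathbf m_t\|,\qquad \psi_t=m_th_t .
$$

Then $m_t=\min\{\gamma_th_t,r\}$, $\psi_t=\min\{\gamma_th_t^2,rh_t\}$ and $m_t^2\le\gamma_t\psi_t$. The next lemma controls the correlation between $\eta_t$ and the gradients.

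**Lemma 2.** *In the setting of Theorem 1, for all $t$ and $i$:*

*(a) $\|\mathbf E_t[\eta_tg_{t,i}]-\mathbf m_t\|\le m_t/12+5\gamma_t\kappa$.*

*(b) $\mathbf E_t\|\eta_tg_{t,i}\|^q\le(m_t+2\gamma_t\sigma)^q$.*

*(c) $\|d_t\|\le r$ and $\mathbf E_t\|d_t\|^2\le2m_t^2+4r\gamma_t\kappa$.*

*Proof.* We drop the index $t$ and condition on the history. Put $\tau=r/\gamma$ and $N=\frac1M\sum_j\|\xi_j\|$. Then $\eta=r/\max\{\tau,n\}$, $|n-h|\le N$ and $\mathbf EN\le\sigma$. By (5),

$$
\tau\ge64\sigma,\qquad \sigma_M^p\le\kappa\tau^{p-1}.
$$

Since $\eta\le\gamma$ and $\eta n\le r$, we also have

$$
\eta h\le\min\{\gamma h,\ r+\gamma N\}\le m+\gamma N. \tag{7}
$$

(a) Jensen's inequality gives $\mathbf E\eta\ge r/(\max\{\tau,h\}+\sigma)$, so $h\,\mathbf E\eta\ge\frac{64}{65}m$. The first inequality in (7) gives $h\,\mathbf E\eta\le\min\{\gamma h,r+\gamma\sigma\}\le\frac{65}{64}m$. Therefore

$$
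\|(\mathbf E\eta)\nabla f(x)-\mathbf m\|\le m/64 .
$$

It remains to bound $\|\mathbf E[\eta\xi_i]\|$. If $h\ge\tau/4$, then $m\ge r/4$, and this norm is at most $\gamma\sigma\le r/64\le m/16$.

Suppose $h<\tau/4$. We have $\mathbf E[\eta\xi_i]=-\mathbf E[(\gamma-\eta)\xi_i]$, and $\eta<\gamma$ forces $N>3\tau/4$. In that case, either $\|\xi_i\|>M\tau/4$ or $N':=N-\|\xi_i\|/M>\tau/2$. For the first event,

$$
\mathbf E\big[\|\xi_i\|\,\mathbf 1\{\|\xi_i\|>M\tau/4\}\big]\le\sigma^p\Big(\frac4{M\tau}\Big)^{p-1}\le4\kappa .
$$

For the second, note that $\mathbf E\big|\|\xi_j\|-\mathbf E\|\xi_j\|\big|^p\le2\sigma^p$. Lemma 1(b) then gives $\mathbf E|N'-\mathbf EN'|^p\le4\sigma_M^p$. Since $\mathbf EN'\le\tau/4$,

$$
\Pr(N'>\tau/2)\le4\sigma_M^p(4/\tau)^p\le64\kappa/\tau .
$$

As $N'$ is independent of $\xi_i$, we obtain $\mathbf E[\|\xi_i\|\mathbf 1\{N'>\tau/2\}]\le64\sigma\kappa/\tau\le\kappa$. Thus $\|\mathbf E[\eta\xi_i]\|\le5\gamma\kappa$. Part (a) follows from $\frac1{64}+\frac1{16}\le\frac1{12}$.

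(b) By (7), $\|\eta g_i\|\le m+\gamma N+\gamma\|\xi_i\|$. The right side has $L^p$ norm at most $m+2\gamma\sigma$, and $q\le p$.

(c) We have $\|d\|\le\eta n\le r$. With $\bar\xi=\frac1M\sum_j\xi_j$, we also have $\|d\|\le\gamma h+\gamma\|\bar\xi\|$. Hence $\|d\|\le m+\min\{r,\gamma\|\bar\xi\|\}$. Lemma 1(b) gives $\mathbf E\|\bar\xi\|^p\le2\sigma_M^p$, so

$$
\mathbf E\|d\|^2\le2m^2+4r^{2-p}\gamma^p\sigma_M^p\le2m^2+4r\gamma\kappa .\qquad∎
$$

## III. The issue with predetermined learning rates

A predetermined learning rate cannot react to a rare large gradient. One such gradient can move the iterate to a higher part of the objective and undo the progress made so far.

**Claim 1.** *Let $p\in(1,2]$, $0<\varepsilon^2\le LF/5$, $0<\beta\le1/4$, and*

$$
T\le\frac1{M\,\beta^{1/(2p-2)}}\left(\frac{\sigma\sqrt{LF}}{2400\,\varepsilon^2}\right)^{\frac p{p-1}}. \tag{8}
$$

*For every predetermined positive sequence $\{\eta_t\}$, there is a problem satisfying Assumptions 1 and 2, with $f(x_0)-f^\star\le F$, on which Algorithm 1 with $\mathcal C(x)=x$ has*

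$$
\Pr\big(\|\nabla f(x_t)\|=\varepsilon\text{ for all }t\le T\big)\ge\beta .
$$

For $p=2$, the right side of (8) has order $LF\sigma^2/(M\varepsilon^4\sqrt\beta)$. For $p<2$, its exponent $\frac{2p}{p-1}$ of $1/\varepsilon$ exceeds the exponent $\frac{3p-2}{p-1}$ in (3). The claim concerns all iterates, so no choice of the output index avoids it.

**Counter-example 1.** Put

$$
A=F\beta^{-1/p},\qquad D_t=\varepsilon^2\sum_{s<t}\eta_s,\qquad A_t=8\max\{A,D_{t+1}\},\qquad R_t=6\sqrt{A_t/L}.
$$

Let $\phi_t$ be the even $C^1$ function with $\phi_t(0)=\phi_t'(0)=0$ whose second derivative is $L/9$ on $(0,R_t/2)$, $-L/9$ on $(R_t/2,R_t)$, and $0$ beyond $R_t$. Then $\phi_t(y)=A_t$ for $|y|\ge R_t$. Let

$$
\Theta(a)=\begin{cases}1-a,&a\le\frac12,\\ \frac14+(1-a)_+^2,&a\ge\frac12.\end{cases}
$$

For $x=(\zeta,y_0,\dots,y_{T-1})$, define

$$
P(x)=F+\sum_{t<T}\phi_t(y_t),\qquad f(x)=P(x)\,\Theta\big(\varepsilon\zeta/P(x)\big),\qquad x_0=0 .
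$$

The noise at step $t$ acts only on the coordinate $y_t$. Put $\pi_t=\sigma_M^p\,(\eta_t/(2R_t))^p$ and $a_t=2MR_t/\eta_t$. Independently for every worker and step:

- If $\pi_t\le1$, the noise is $\pm a_t$ with probability $\pi_t/(2M)$ each, and $0$ otherwise.
- If $\pi_t>1$, the noise is $a_t(\chi-\frac1{2M})$, where $\chi$ is Bernoulli with mean $\frac1{2M}$.

*Proof (Justification of Counter-example 1).*

**The assumptions hold.** We have $f\ge0$ and $f(0)=F$. Let $\mathbf e$ be the unit vector of the coordinate $\zeta$, and let $a=\varepsilon\zeta/P$. The gradient

$$
\nabla f=\varepsilon\Theta'(a)\,\mathbf e+(\Theta(a)-a\Theta'(a))\nabla P
$$

is locally Lipschitz, and almost everywhere

$$
\nabla^2f=\frac{\Theta''(a)}P(\varepsilon\mathbf e-a\nabla P)(\varepsilon\mathbf e-a\nabla P)^\top+(\Theta(a)-a\Theta'(a))\nabla^2P .
$$

Here $0\le\Theta-a\Theta'\le1$, and $\Theta''$ equals $2$ on $(\frac12,1)$ and $0$ elsewhere. The function $P$ is positive and $L/9$-smooth, so $\|\nabla P\|^2\le2LP/9$. Also $\nabla P\perp\mathbf e$. Therefore

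$$
\|\nabla^2f\|\le2\varepsilon^2/F+5L/9\le L .
$$

Both noises are centered. Their $p$-th moments are at most $a_t^p\min\{\pi_t,1\}/M\le\sigma^p$.

**The trajectory.** With the identity compressor, all stored errors vanish. Call step $t$ a *jump* if the averaged noise at that step is nonzero. A jump moves $y_t$ by at least $R_t$.

If $\pi_t>1$, a jump is certain, because $\sum_i\chi_i-\frac12\ne0$. If $\pi_t\le1$, exactly one worker has nonzero noise with probability $\pi_t(1-\pi_t/M)^{M-1}\ge\pi_t/3$. So the jumps are independent events, and step $t$ fails to be a jump with probability at most $\exp(-\pi_t/3)$.

Suppose that

$$
F+\sum_{\text{jumps }s<t}A_s\ \ge\ 2D_t\qquad\text{for all }t\le T. \tag{9}
$$

By induction on $t$, at $x_t$ we have $\varepsilon\zeta=D_t\le P/2$ and $\nabla P=0$. Hence $\nabla f(x_t)=-\varepsilon\mathbf e$ for all $t\le T$.

**The probability of (9).** Condition (8) says that $(MT)^{p-1}\le\big(\sigma\sqrt{LA}/(2400\varepsilon^2)\big)^p$. Let $\mathcal J$ be a set of steps with $\varepsilon^2\sum_{s\in\mathcal J}\eta_s\ge D$ and with $A_s\le16\Lambda$ on $\mathcal J$. The power-mean inequality gives

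$$
\sum_{s\in\mathcal J}\pi_s\ge(MT)^{1-p}\Big(\frac{D\sigma\sqrt L}{48\,\varepsilon^2\sqrt\Lambda}\Big)^p\ge\Big(\frac{50D}{\sqrt{\Lambda A}}\Big)^p. \tag{10}
$$

Times with $D_t\le F/2$ satisfy (9) automatically. We divide the other times into classes and ignore empty classes.

- *Times with $F/2<D_t\le A$.* Let $\mathcal J$ consist of all steps before the first such time. One jump in $\mathcal J$ has height $8A$ and gives (9) for the whole class. By (10) with $D=F/2$ and $\Lambda=A$, such a jump occurs with probability at least $1-\exp(-8\beta)\ge2\beta$.
- *Times with $2^kA<D_t\le2^{k+1}A$, for $k\ge0$.* Let $\mathcal J$ consist of the steps $s$ before the first such time that have $D_{s+1}>2^{k-1}A$. On $\mathcal J$ we have $2^{k+2}A\le A_s\le16\cdot2^kA$, so one jump again suffices. By (10) with $D=2^{k-1}A$ and $\Lambda=2^kA$, there is no jump with probability at most $\exp(-8\cdot2^{k/2})$.

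The failure probabilities in the second item sum to less than $1/2$. All the success events are increasing in the independent jump indicators, so they are positively correlated by Harris's inequality. Thus (9) has probability at least $2\beta\cdot\frac12=\beta$. ∎

## IV. An error bound without second moments

Put $U_t=\frac1M\sum_i\|u_{t,i}\|^q$ and $V_t=\|v_t\|^q$. The next theorem follows the two-stage plan of [2, Theorem 2]. It holds conditionally on the history and allows $\eta_t$ to depend on the current gradients.

**Theorem 3.** *Let Assumption 2 hold, and let $\mathcal C$ be a $(q,\delta)$-compressor with $q\le p$. Let $\eta_t$ be any positive bounded function of the history and of $g_{t,1},\dots,g_{t,M}$. Put*

$$
I_t=(1-\delta)\max_i\Big\{\Gamma\|\mathbf E_t[\eta_tg_{t,i}]\|^q+2\,\mathbf E_t\|\eta_tg_{t,i}\|^q\Big\}.
$$

*Then $w_t^q\le2V_t+2\mu U_t$, and*

$$
\mathbf E_tU_{t+1}\le\rho U_t+I_t,\qquad \mathbf E_tV_{t+1}\le\rho V_t+12\Gamma\mu\,(\rho U_t+I_t).
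$$

*Proof.* For nonnegative numbers we have $(a+b)^q\le2a^q+2b^q$ and $(\frac1M\sum_ia_i)^q\le\frac\mu M\sum_ia_i^q$. The latter is Jensen's inequality if $q\ge1$ and subadditivity otherwise. Together they give the bound on $w_t^q$.

Let $Y=\frac1M\sum_i\mathbf E_t\|\eta_tz_{t,i}\|^q$. We have $\eta_tz_{t,i}=u_{t,i}+\eta_tg_{t,i}$ and $(1-\delta)(1+\delta/2)\le\rho$, so Lemma 1(a) yields

$$
(1-\delta)Y\le\rho U_t+I_t .
$$

Since $\eta_t$ is determined before the compressor is called, $\mathbf E_tU_{t+1}\le(1-\delta)Y$. This proves the first recursion.

On the server, $\eta_t\tilde z_t=v_t+y$ with $y=\frac1M\sum_i\eta_t\Delta_{t,i}$. From $\|\Delta_{t,i}\|^q\le2\|z_{t,i}\|^q+2\|e_{t+1,i}\|^q$ we get $\mathbf E_t\|y\|^q\le4\mu Y$. Lemma 1(a), applied to each fixed value of $y$, gives

$$
\|v_t+y\|^q\le(1+\delta/2)V_t+3\Gamma\|y\|^q .
$$

After compression, $\mathbf E_tV_{t+1}\le\rho V_t+12\Gamma\mu(1-\delta)Y$. This proves the second recursion. ∎

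**Remark 1 (Comparison with [2]).** For predetermined $\eta_t$ and under Assumption 3, we have $I_t\le(1-\delta)(\Gamma\omega^q+2(\omega+\sigma)^q)\eta_t^q$. Unrolling both recursions from $U_0=V_0=0$ gives

$$
\mathbf E\,w_t^q\le B\sum_{k<t}(k+1)\rho^k\eta_{t-1-k}^q, \tag{11}
$$

with $B$ as in Theorem 2. At $q=2$, we have $B=O\big((1-\delta)(\omega^2/\delta^2+\sigma^2/\delta)\big)$. So (11) recovers the error bound of [2] up to an absolute constant.

A single $w_t$ may have a heavy tail. The total weight of the times at which $w_t$ is large nevertheless obeys an exponential bound.

**Corollary 1 (Large errors are rare).** *In the setting of Theorem 1, for every $K>0$, with probability at least $1-\exp(-K)$,*

$$
\sum_{t<T}\alpha_t\mathbf 1\{w_t>r\}\le\frac1{1000}\Big(S+\frac1{\kappa^2}\sum_{t<T}\psi_t\Big)+\frac{8K}L .
$$

*Proof.* Put $X_t=\psi_t/(\bar\alpha\kappa^2)$, so that $m_t\le\bar\alpha\kappa\sqrt{X_t}$. By Lemma 2(a) and (b),

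$$
\begin{aligned}
I_t&\le(\bar\alpha\kappa)^q\Big[\Gamma\big(2\sqrt{X_t}+5\big)^q+2\big(\sqrt{X_t}+2\sigma/\kappa\big)^q\Big]\\
&\le r^q(L\bar\alpha)^q\big(29\Gamma+8(1+\sigma/\kappa)^q\big)(1+X_t).
\end{aligned}
$$

Let $W_t=2r^{-q}(V_t+48\Gamma\mu U_t/\delta)$. Theorem 3 gives $W_t\ge(w_t/r)^q$. Together with (6), it also gives

$$
\mathbf E_tW_{t+1}\le\Big(1-\frac\delta4\Big)W_t+\frac{120\Gamma\mu}{\delta r^q}I_t\le\Big(1-\frac\delta4\Big)W_t+\frac{\delta(1+X_t)}{8000}.
$$

To handle an arbitrary base sequence, put $\theta_t=\alpha_t/\bar\alpha\le1$ and define weights backwards by

$$
b_T=0,\qquad b_t=\frac\delta4\theta_t+\Big(1-\frac\delta4\Big)b_{t+1}.
$$

Then $0\le b_t\le1$, and summing the recursion shows that $\sum_{t\le T}b_t\le\sum_{t<T}\theta_t$.

Let $Z_t=1+b_tW_t\ge1$. If $w_t>r$, then $W_t>1$ and so $W_t/Z_t\ge\frac12$. Hence

$$
\begin{aligned}
\mathbf E_tZ_{t+1}&\le Z_t-\frac\delta4\theta_tW_t+\frac{\delta b_{t+1}(1+X_t)}{8000}\\
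&\le Z_t\exp\Big(-\frac\delta8\theta_t\mathbf 1\{w_t>r\}+\frac{\delta b_{t+1}(1+X_t)}{8000}\Big).
\end{aligned}
$$

The exponent is determined by the history, and $Z_0=Z_T=1$. Iterating conditional expectations gives

$$
\mathbf E\exp\Big(\frac\delta8\sum_{t<T}\theta_t\mathbf 1\{w_t>r\}-\frac\delta{8000}\sum_{t<T}b_{t+1}(1+X_t)\Big)\le1 .
$$

By Markov's inequality, with probability at least $1-\exp(-K)$,

$$
\frac\delta8\sum_{t<T}\theta_t\mathbf 1\{w_t>r\}\le\frac\delta{8000}\sum_{t<T}(\theta_t+X_t)+K .
$$

Multiply by $8\bar\alpha/\delta$ and use $\bar\alpha/\delta\le1/L$ from (5). ∎

## V. Strengthening the convergence theorem

*Proof of Theorem 1.* Put

$$
K=\ln(2/\beta),\qquad H=116\kappa^2S,\qquad \lambda=\frac1{32r\sqrt{LH}}.
$$

Condition (2) is equivalent to

$$
\kappa^2S\ge F+512K^2Lr^2. \tag{12}
$$

In particular, $\kappa^2\le LH$. Let $\vartheta$ be the first time $t$ at which $f(\tilde x_t)-f^\star>H$, with $\vartheta=\infty$ if there is none.

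**One step.** Fix $t$, work on the event $t<\vartheta$, and drop the index $t$ where possible. Put $\Phi=f(\tilde x_{t+1})-f(\tilde x_t)$ and $\ell=L\max\{w,r\}$. By (1) and (4),

$$
\|\nabla f(\tilde x)-\nabla f(x)\|\le\ell,\qquad \kappa\le\ell,\qquad \gamma\ell^2=\alpha\kappa^2. \tag{13}
$$

The last identity limits the harm done by a large stored error, whatever its size. We also have

$$
\gamma\kappa h\le\ell m+L\gamma\psi, \tag{14}
$$

because the left side equals $\kappa m$ if $\gamma h\le r$, and $L\gamma\psi$ otherwise.

Averaging Lemma 2(a) over the workers gives $\|\mathbf E_td-\mathbf m\|\le m/12+5\gamma\kappa$. Smoothness, Lemma 2(c), (13), (14) and $m^2\le\gamma\psi$ now give

$$
\begin{aligned}
\mathbf E_t\Phi&\le-\psi+\ell m+(h+\ell)\Big(\frac m{12}+5\gamma\kappa\Big)+Lm^2+2\gamma\kappa^2\\
&\le-\Big(\frac{11}{12}-6L\gamma\Big)\psi+\frac{73}{12}\ell m+7\gamma\ell^2 .
\end{aligned}
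$$

Since $\|d\|\le r$, smoothness also gives $|\Phi|\le(\|\nabla f(\tilde x)\|+\kappa/2)\|d\|$. The factor in parentheses is at most $h+2\ell$. Because $t<\vartheta$, it is also at most $\sqrt{2LH}+\kappa/2\le2\sqrt{LH}$. Consequently $\lambda|\Phi|\le1/16$. Using Lemma 2(c), $m\le r$ and (14), we get

$$
\begin{aligned}
\lambda\,\mathbf E_t\Phi^2&\le\frac{h+2\ell}{16r}\,\mathbf E_t\|d\|^2\le\frac{(h+2\ell)(m+2\gamma\kappa)}8\\
&\le\Big(\frac18+\frac{L\gamma}4\Big)\psi+\frac{\ell m}2+\frac{\gamma\ell^2}2 .
\end{aligned}
$$

Add the two estimates, and use $L\gamma\le1/150$ and $7\ell m\le7\ell\sqrt{\gamma\psi}\le\psi/4+49\gamma\ell^2$. This yields

$$
\mathbf E_t\Phi+\lambda\,\mathbf E_t\Phi^2\le-\frac34\psi+7\ell m+8\gamma\ell^2\le-\frac\psi2+57\kappa^2\alpha .
$$

**All steps.** Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, the process

$$
\exp\Big(\lambda\sum_{s<\min\{t,\vartheta\}}\big(\Phi_s+\tfrac12\psi_s-57\kappa^2\alpha_s\big)\Big)
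$$

is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it never exceeds $\exp(K)$, with probability at least $1-\beta/2$. On that event, for every $t\le\min\{\vartheta,T\}$,

$$
\begin{aligned}
f(\tilde x_t)-f^\star+\frac12\sum_{s<t}\psi_s&\le F+57\kappa^2S+32Kr\sqrt{LH}\\
&\le F+57\kappa^2S+512K^2Lr^2+\frac H2\le H,
\end{aligned}
$$

where the last step is (12). This rules out $\vartheta\le T$. Taking $t=T$ gives

$$
\sum_{t<T}\psi_t\le232\kappa^2S. \tag{15}
$$

**The total weight.** With probability at least $1-\beta$, the event above and that of Corollary 1 both hold. Then

$$
\sum_{t<T}\alpha_t\mathbf 1\{w_t>r\}\le0.233\,S+8K/L\le S/2,
$$

where we used $S\ge512K^2/L$ and $K\ge\ln2$. Since $\gamma_t=\alpha_t$ whenever $w_t\le r$, we obtain $\sum_{t<T}\gamma_t\ge S/2$. With (15), this gives

$$
\frac{\sum_{t<T}\psi_t}{\sum_{t<T}\gamma_t}\le464\kappa^2\le\frac{\varepsilon^2}4. \tag{16}
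$$

**The output.** We have $\gamma_t\le1/(25L)=2r/\varepsilon$. Treating the cases $h_t\le\varepsilon/2$ and $h_t>\varepsilon/2$ separately, we find

$$
\gamma_th_t\le\gamma_t\varepsilon/2+2\psi_t/\varepsilon .
$$

Summing and using (16) proves $\mathbf E_o\|\nabla f(x_o)\|\le\varepsilon$.

For the squared norm, it suffices by (16) to show that $\gamma_th_t\le r$ for all $t<T$, since then $\psi_t=\gamma_th_t^2$. Under Assumption 3, this follows from $\alpha_t\le r/\omega$. In the other case, (13) and $\vartheta>T$ give

$$
\gamma_th_t\le\alpha_t\sqrt{2LH}+\gamma_t\ell_t\le\alpha_t\kappa\big(\sqrt{232LS}+1\big)\le17\alpha_t\kappa\sqrt{LS}\le r .\qquad∎
$$

*Proof of Theorem 2.* Assumptions 1 and 3 give

$$
\|\nabla f(x)-\nabla f(y)\|\le\min\{2\omega,L\|x-y\|\}\le(2\omega)^{1-s}(L\|x-y\|)^s\quad(0\le s\le1). \tag{17}
$$

Let $\hat x=\tilde x_t-\eta_t\nabla f(x_t)$. Smoothness, Young's inequality and (17) with $s=q/2$ yield

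$$
\begin{aligned}
f(\hat x)&\le f(\tilde x_t)-\frac{\eta_t(3-2L\eta_t)}4h_t^2+\eta_t\|\nabla f(\tilde x_t)-\nabla f(x_t)\|^2\\
&\le f(\tilde x_t)-\frac{\eta_t(3-2L\eta_t)}4h_t^2+(2\omega)^{2-q}L^q\eta_tw_t^q .
\end{aligned}
$$

The remaining displacement $\tilde x_{t+1}-\hat x=-\frac{\eta_t}M\sum_i\xi_{t,i}$ is centered. Integrating (17) with $s=p-1$ along it, and applying Lemma 1(b), we get

$$
\mathbf E_tf(\tilde x_{t+1})\le f(\hat x)+2(2\omega)^{2-p}L^{p-1}\sigma_M^p\eta_t^p .
$$

Combine the two estimates, take expectations, sum over $t$, and insert (11). ∎

Finally, we specialize Theorem 1 to the setting of [2].

**Corollary 2 (Finite variance).** *Let $p=q=2$. Under Assumptions 1 and 2, rule (1) achieves $\mathbf E_o\|\nabla f(x_o)\|\le\varepsilon$ with probability at least $1-\beta$ after*

$$
T=O\!\left(\Big(\frac{LF}{\varepsilon^2}+\log^2\frac2\beta\Big)\Big(\frac{\sigma^2}{M\varepsilon^2}+\frac\sigma{\varepsilon\delta^{3/2}}+\frac1{\delta^2}\Big)\right)
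$$

*iterations. Under Assumption 3, adding $\omega/\varepsilon$ to the second factor gives $\mathbf E_o\|\nabla f(x_o)\|^2\le\varepsilon^2$ with the same probability. If moreover $\varepsilon<\omega$, the choice $\beta=\varepsilon^2/\omega^2$ gives $\mathbf E\|\nabla f(x_o)\|^2\le2\varepsilon^2$.*

*Proof.* Apply Theorem 1 with $\alpha_t=\bar\alpha$ for the first statement, and with $\alpha_t=\min\{\bar\alpha,r/\omega\}$ for the second. For the third, the failure event contributes at most $\beta\omega^2$ to the expectation. ∎

For comparison, Theorem A with a tuned constant learning rate gives

$$
T=O\!\left(\frac{LF}{\varepsilon^2}\Big(1+\frac{\sigma^2}{M\varepsilon^2}+\frac G{\varepsilon\delta^2}\Big)\right),
$$

in expectation only and under Assumption 3.

## VI. Conclusion

With a learning rate computed from the norms of the gradients and stored errors, dist-EF-SGD needs neither bounded gradients nor second moments. It converges with high probability, keeps its linear speedup, and matches the uncompressed lower bounds in its leading term. No predetermined learning rate sequence achieves this under the same assumptions. We do not claim that the lower-order term $Q$ or the square on the logarithm is optimal.
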